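\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Individual Fairness in Strategic Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people can pay to improve their scores, a fixed decision threshold may impose very different costs on nearly identical individuals. Zuo and Khalili showed that drawing the threshold from a bounded density makes the expected cost individually fair. We give a short proof of their theorem that does not differentiate the cost. It rests on two observations: any two individuals have cost curves of equal area, and the one with the higher score pays more only on a short interval of thresholds. The proof applies directly to discontinuous densities. It also removes the more restrictive of the two conditions in the original theorem, which doubles the admissible density for quadratic costs. The remaining condition has the best possible constant.
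\end{abstract}

\section{Introduction}
Lenders, employers and schools often decide by comparing a score with a threshold, and applicants who know the threshold may spend effort to reach it. Strategic classification models this behavior \cite{hardt}. The effort is a burden that people bear unequally \cite{milli}. It is therefore natural to apply individual fairness, the Lipschitz requirement of Dwork \textit{et al.} \cite{dwork}, to what people pay as well as to the decisions they receive.

Randomization has been studied in connection with both fairness and gaming. For non-strategic individuals, Small \textit{et al.} \cite{small} note that jumps in the acceptance probability violate individual fairness, and replace them with Lipschitz curves. Braverman and Garg \cite{braverman} consider strategic individuals who act before a random classifier is drawn, while Ahmadi \textit{et al.} \cite{ahmadi} also consider individuals who act after the draw. Lv \textit{et al.} \cite{lv} study individual fairness in a different model, in which people imitate accepted peers.

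The closest work to ours is that of Zuo and Khalili \cite{zuo}, whose model we use. Their main result, Theorem~3.2, says that a threshold with a suitably bounded density is individually fair with respect to the expected cost of responding. Theirs is the only proof we know of. It differentiates an integral whose limits and integrand both depend on the individual, splits into two cases according to the sign of the derivative, and estimates each case separately. Each estimate contributes one condition on the density.

In this work, we compare two individuals directly, threshold by threshold. One estimate then suffices, because the amount by which either cost curve exceeds the other has the same integral. The analytic ingredient is classical. Equating the positive and negative parts of a difference of densities is Scheff\'e's device \cite{scheffe}, and our estimate is an instance of the folklore fact that shifting a unimodal density by $\delta$ moves it in total variation by at most $\delta$ times its height. Our contribution is to notice that this fact, applied to the cost curve, gives the whole theorem with the optimal constant. The complete proof is in Appendix~\ref{proof:main} and relies on no cited result. We also treat the companion theorems of \cite{zuo}, keeping their numbering; the main proof is independent of them.

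\section{Notations and Preliminaries}
\subsection{Strategic Classification}
An individual has features $x\in\mathcal{X}\subseteq\mathbb{R}^d$ and a score $l(x)$. The individual may move to $x'$ at cost $c(x,x')$, and the classifier with threshold $t$ accepts if $l(x')\ge t$. The individual chooses $x'$ to maximize $\mathbf{1}[l(x')\ge t]-\lambda c(x,x')$, where $\lambda>0$. We write $f(x;t)\in\{0,1\}$ for the resulting decision.

\begin{assumption}\label{assum}
The score $l$ is continuous, and $l(\mathcal{X})$ is an interval with endpoints $C<D$. The cost is $c(x,x')=g(l(x')-l(x))$ if $l(x')\ge l(x)$, and is infinite otherwise. The function $g$ is continuous and strictly increasing on $[0,\infty)$, with $g(0)=0$ and $g(\mathcal{C})=1/\lambda$ for some $\mathcal{C}\in(0,D-C)$.
\end{assumption}

We make this assumption throughout. It is the setting of \cite{zuo}, except that we require neither differentiability nor any relation between scores and labels. That intermediate scores are attainable is implicit in the best response formula of \cite{zuo}.

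\subsection{Randomized Classifier}
A randomized classifier $\mathscr{F}$ draws its threshold from a probability density $p$ on $(C+\mathcal{C},D)$. As in \cite{zuo}, individuals respond to the threshold that is drawn. We extend $p$ by zero to $\mathbb{R}$, and integrals without limits are over $\mathbb{R}$. The expected outcome is $\hat{Y}_{\mathscr{F}}(x)=\int f(x;t)p(t)\,\mathrm{d}t$.

\subsection{Best Response Cost}
Acceptance is worth a cost of at most $1/\lambda$. Hence an individual moves up to the threshold if $0<t-l(x)\le\mathcal{C}$ and otherwise stays, where the tie at $\mathcal{C}$ is broken as in \cite{zuo}. So $f(x;t)=\mathbf{1}[t\le l(x)+\mathcal{C}]$, and the best response cost (BRC) is $c_f(x)=h(t-l(x))$, where
\begin{align}\label{eq:h}
h(u)=\begin{cases} g(u) & 0\le u\le\mathcal{C},\\ 0 & \text{otherwise}.\end{cases}
\end{align}
The function $h$ takes values in $[0,1/\lambda]$, is nondecreasing on $(-\infty,\mathcal{C}]$, and vanishes outside $[0,\mathcal{C}]$. The BRC under $\mathscr{F}$ is the expectation
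\begin{align}\label{eq:brc}
c_{\mathscr{F}}(x)=\int h(t-l(x))\,p(t)\,\mathrm{d}t .
\end{align}

\subsection{Individual Fairness}
We call $\mathscr{F}$ individually fair with respect to BRC, with constant $M_c$, if
\begin{align}\label{eq:if}
|c_{\mathscr{F}}(x_1)-c_{\mathscr{F}}(x_2)|\le M_c\|x_1-x_2\|_2\qquad\forall x_1,x_2\in\mathcal{X}.
\end{align}
Fairness with respect to outcome is the same condition on $\hat{Y}_{\mathscr{F}}$, with constant $M_p$. For a deterministic classifier, the conditions are imposed on $c_f$ and $f$.

To pass from scores to features we use a constant $C_l>0$ such that
\begin{align}\label{eq:lip}
|l(x_1)-l(x_2)|\le C_l\|x_1-x_2\|_2\qquad\forall x_1,x_2\in\mathcal{X}.
\end{align}
Zuo and Khalili take $C_l=\max_x\|\nabla l(x)\|_2$. By the mean value theorem, this satisfies \eqref{eq:lip} when $\mathcal{X}$ is convex, or for any $\mathcal{X}$ when the maximum is taken over its convex hull. They use such a convention tacitly in passing from a gradient bound to a Lipschitz bound, and their statement can fail without it (Appendix~\ref{app:domain}).

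\section{Individual Fairness with Respect to BRC}
We first recall why randomization is needed, and then state the main theorem.

\begin{theorem}\label{the:det_cost}
Let $t_0\in(C+\mathcal{C},D)$. Suppose that $\mathcal{X}$ is connected, or that $|l(x_1)-l(x_2)|\ge L_l\|x_1-x_2\|_2$ on $\mathcal{X}$ for some $L_l>0$. Then there is no constant $M_c$ with which $f(\cdot\,;t_0)$ is individually fair with respect to BRC.
\end{theorem}

Under the second hypothesis this is \cite[Theorem~3.1]{zuo}, and our proof uses the same jump at the score $t_0-\mathcal{C}$. The first hypothesis also allows different individuals to have equal scores.

\begin{theorem}[Main theorem]\label{the:main}
If $p(t)\le L$ almost everywhere, then
\begin{align}\label{eq:main}
|c_{\mathscr{F}}(x_1)-c_{\mathscr{F}}(x_2)|\le\frac{L}{\lambda}\,|l(x_1)-l(x_2)|\qquad\forall x_1,x_2\in\mathcal{X}.
\end{align}
In particular, if \eqref{eq:lip} holds and $p(t)\le\lambda M_c/C_l$, then $\mathscr{F}$ is individually fair with respect to BRC with constant $M_c$.
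\end{theorem}

This contains \cite[Theorem~3.2]{zuo}, which obtains \eqref{eq:if} for differentiable $g$ and $l$ under the stronger hypothesis
\begin{align}\label{eq:old}
p(t)\le\min\left\{\frac{\lambda M_c}{C_l},\ \frac{M_c}{C_lC_g\mathcal{C}}\right\},\qquad C_g=\max_{u\in[0,\mathcal{C}]}g'(u).
\end{align}

The idea of the proof is as follows. Take two people whose scores differ by $\delta$. The higher scorer pays more only when the lower scorer has given up and the higher scorer has not. These thresholds form an interval of length $\delta$, so the excess has area at most $\delta/\lambda$. The two cost curves are translates of each other, so the excess in the opposite direction has the same area. Weighting by $p$ turns each excess into a number between $0$ and $L\delta/\lambda$.

This argument never evaluates $p$ at a point. By contrast, the derivative computed in \cite[Appendix~A.2]{zuo} contains the term $p(l(x)+\mathcal{C})/\lambda$ and need not exist where $p$ jumps. That route needs an additional argument for discontinuous densities, which include the step functions produced by the algorithm of \cite{zuo}.

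\subsection{Fair Optimal Randomized Classifier}
Zuo and Khalili choose $p$ by a linear program that minimizes the error rate subject to \eqref{eq:old}. The mean value theorem gives $C_g\mathcal{C}\ge g(\mathcal{C})=1/\lambda$, so the minimum in \eqref{eq:old} is always attained by the second term. Theorem~\ref{the:main} thus raises the bound on $p$ by the factor $\lambda C_g\mathcal{C}$, which equals $k$ when $g(u)=\alpha u^k$ with $k\ge1$. For the quadratic costs in their experiments, the bound doubles. The feasible set can only grow, so the optimal error rate at a given $M_c$ cannot increase. The same holds when their group fairness constraints are added.

The next theorem shows that no larger uniform bound on $p$ guarantees fairness. Its condition on $L$ says only that some density bounded by $L$ exists.

\begin{theorem}\label{the:sharp}
Fix $g,\lambda,C,D$ as in Assumption~\ref{assum}, and let $C_l>0$ and $L\ge1/(D-C-\mathcal{C})$. There are an affine score of slope $C_l$ on an interval and a density $p\le L$ for which the smallest constant in \eqref{eq:if} is $M_c=C_lL/\lambda$.
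\end{theorem}

\section{Individual Fairness with Respect to Outcome}
A fixed threshold makes the outcome jump at the same place as the cost. This gives the following form of \cite[Theorem~4.1]{zuo}.

\begin{theorem}\label{the:det_out}
Under the hypotheses of Theorem~\ref{the:det_cost}, there is no constant $M_p$ with which $f(\cdot\,;t_0)$ is individually fair with respect to outcome.
\end{theorem}

For randomized classifiers, the bound on the density is the same thing as fairness of outcomes measured in scores.

\begin{theorem}\label{the:out}
We have $p(t)\le L$ almost everywhere if and only if
\begin{align}\label{eq:out}
|\hat{Y}_{\mathscr{F}}(x_1)-\hat{Y}_{\mathscr{F}}(x_2)|\le L\,|l(x_1)-l(x_2)|\qquad\forall x_1,x_2\in\mathcal{X}.
\end{align}
\end{theorem}

With \eqref{eq:lip} and $L=M_p/C_l$, the forward implication gives \cite[Theorem~4.2]{zuo}. Their proof of it is already direct, and we keep it. Combining the converse with Theorem~\ref{the:main} shows that if the expected outcome is $L$-Lipschitz in the score, then the expected cost is $(L/\lambda)$-Lipschitz in the score, whatever the function $g$.

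\section{Conclusion}
Individual fairness with respect to BRC follows from comparing the cost curve with one of its translates. The comparison needs one pointwise inequality and the translation invariance of the integral. It gives the optimal constant, which depends on the cost only through $1/\lambda$, the most that anyone is willing to pay.

\section{Limitations}
Like \cite{zuo}, we assume that the cost depends only on the gain in score and that individuals see the realized threshold. The guarantee concerns expected costs, and the realized costs of similar people can still differ by $1/\lambda$. Inequality \eqref{eq:main} holds on any feature domain, but its Euclidean form uses \eqref{eq:lip}. Finally, Theorem~\ref{the:sharp} is a worst-case statement and does not say that every density exceeding the bound is unfair with respect to BRC.

\appendix
\section{Proofs}
\subsection{Proof for Theorems~\ref{the:det_cost} and~\ref{the:det_out}}
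\begin{proof}
Under the second hypothesis, $l$ has a continuous inverse on the interval $l(\mathcal{X})$. So $\mathcal{X}$ is connected under either hypothesis. The set $U=\{x\in\mathcal{X}:l(x)<t_0-\mathcal{C}\}$ is open in $\mathcal{X}$, nonempty and proper, and therefore not closed in $\mathcal{X}$. Choose $x_n\in U$ converging to $x_*\in\mathcal{X}\setminus U$. By continuity, $l(x_*)=t_0-\mathcal{C}$. Each $x_n$ pays $0$ and is rejected, while $x_*$ pays $1/\lambda$ and is accepted. Thus both the cost and the outcome are discontinuous at $x_*$, and neither is Lipschitz.
\end{proof}

\subsection{Proof for Theorem~\ref{the:main}}\label{proof:main}
\begin{proof}
By symmetry, assume $a=l(x_1)\le b=l(x_2)$. Put $\phi(t)=h(t-b)-h(t-a)$ and $\phi^{\pm}=\max\{\pm\phi,0\}$.

For $t\le a+\mathcal{C}$ we have $\phi(t)\le0$, since $h$ is nondecreasing on $(-\infty,\mathcal{C}]$. For $t>b+\mathcal{C}$ both terms of $\phi$ vanish. So $\phi^+$ is zero outside an interval of length $b-a$, and it never exceeds $1/\lambda$. Translates of $h$ have the same finite integral, so $\int\phi=0$ and
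\begin{align}
\int\phi^-=\int\phi^+\le\frac{b-a}{\lambda}.
\end{align}
Since $0\le p\le L$, it follows that
\begin{align}
c_{\mathscr{F}}(x_2)-c_{\mathscr{F}}(x_1)=\int\phi^+p-\int\phi^-p
\end{align}
is a difference of two numbers in $[0,L(b-a)/\lambda]$. This proves \eqref{eq:main}. Taking $L=\lambda M_c/C_l$ and applying \eqref{eq:lip} gives \eqref{eq:if}.
\end{proof}

\subsection{Proof for Theorem~\ref{the:sharp}}
\begin{proof}
Let $\mathcal{X}=[0,(D-C)/C_l]$ and $l(x)=C+C_lx$. Let $p=L$ on $(C+\mathcal{C},\,C+\mathcal{C}+1/L)$ and $p=0$ elsewhere. Then $c_{\mathscr{F}}(0)=0$. For $0<\epsilon<\min\{\mathcal{C},1/L\}$, formula \eqref{eq:brc} gives
\begin{align}
c_{\mathscr{F}}(\epsilon/C_l)=L\int_{\mathcal{C}-\epsilon}^{\mathcal{C}}g(u)\,\mathrm{d}u\ge L\epsilon\,g(\mathcal{C}-\epsilon).
\end{align}
So \eqref{eq:if} forces $M_c\ge C_lL\,g(\mathcal{C}-\epsilon)$, and letting $\epsilon\to0$ gives $M_c\ge C_lL/\lambda$. By Theorem~\ref{the:main}, this value of $M_c$ suffices.
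\end{proof}

\subsection{Proof for Theorem~\ref{the:out}}
\begin{proof}
Let $F(s)=\int_{-\infty}^{s}p(t)\,\mathrm{d}t$, so that $\hat{Y}_{\mathscr{F}}(x)=F(l(x)+\mathcal{C})$. If $p\le L$ almost everywhere, then $F$ is $L$-Lipschitz and \eqref{eq:out} follows. Conversely, the values $l(x)+\mathcal{C}$ cover $(C+\mathcal{C},D)$, so \eqref{eq:out} makes $F$ $L$-Lipschitz on that interval. Hence $p=F'\le L$ almost everywhere on it, and $p=0$ outside it.
\end{proof}

\section{Additional Results}\label{app:domain}
We show that on a nonconvex domain, a gradient bound on $\mathcal{X}$ alone cannot replace \eqref{eq:lip}, even under \eqref{eq:old}. Let $\mathcal{X}=[0,2]\cup[2.1,3.1]$. Let $l$ be a smooth function on $\mathbb{R}$ that equals $x$ on the first interval and $x-1.1$ on the second. Then $[C,D]=[0,2]$ and $\max_{\mathcal{X}}|l'|=1$. Setting $\Pr\{Y=1\mid X=x\}=l(x)/2$ on $\mathcal{X}$ meets the assumption on labels in \cite{zuo}.

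Take $g(u)=u$ and $\lambda=1$, so that $\mathcal{C}=C_g=1$, and let $p=1$ on $(1,2)$. Then \eqref{eq:old} holds with $M_c=1$ and with $\max_{\mathcal{X}}|l'|$ in place of $C_l$. However, $l(2)=2$ and $l(2.1)=1$, so
\begin{align}
|c_{\mathscr{F}}(2.1)-c_{\mathscr{F}}(2)|=\int_1^2(t-1)\,\mathrm{d}t=\frac12>0.1=M_c\,|2.1-2|.
\end{align}
What the proof in \cite{zuo} yields on an arbitrary domain is the local bound $\|\nabla c_{\mathscr{F}}(x)\|_2\le M_c$, wherever the gradient exists. This also follows from \eqref{eq:main}, on dividing by $\|x_1-x_2\|_2$ and letting $x_2\to x_1=x$.

\end{document}
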